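# The Price of Externality-Free Exploration, With and Without Data Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm that serves several groups of users may serve one group worse because another is present. Raghavan, Slivkins, Vaughan and Wu (COLT 2018) showed that LinUCB can create such negative externalities, and that diverse data limits them. We determine what it costs any algorithm to avoid them in linear contextual bandits.

Suppose that adding groups raises no group's regret by more than a factor $\beta$, and that no alternative lowers the regret of all groups present by more than a factor $\alpha$. For horizon $T$, context perturbations of size $\rho\ge0$, and six groups, the optimal worst-case tradeoff is
$$\alpha\beta=\tilde\Theta\big(\min\{T^{1/4},1/\rho\}\big).$$
The lower bound allows a known prior and unlimited computation. The upper bound holds for every bounded prior and any fixed number of groups, and includes an algorithm with no negative externalities at all. Without perturbations, the exponent $1/4$ is approached by instances that do not depend on $T$.

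We also give a three-group instance on which every Pareto-optimal algorithm raises some group's regret from at most $1$ to $\tilde\Omega(\sqrt T)$ when the third group arrives. In contrast, with payments between groups, the optimal total regret can be shared with externalities bounded independently of $T$ and $\rho$.

## 1 Introduction

An online learning system pools the experience of its users. It also decides who bears the cost of exploration, and this decision depends on who is present. Raghavan et al. (2018) call the effect of one population on the regret of another a *group externality*. In their two-bridge instance, adding a majority raises the minority's regret under LinUCB from $O(1)$ to $\Omega(\sqrt T)$.

Is this a defect of particular algorithms, or of exploration itself? Externalities are easy to remove by running a separate learner for each group, but that gives up all gains from sharing data. The substantive question is whether they can be removed without waste. The two-bridge instance does not settle it. The majority there has no choices to make, so the Bayes-optimal policy is both best for everyone and free of negative externalities.

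We show that with more groups the conflict is inherent, and we find its size.

**Our results on efficiency.** We ask very little of an efficient algorithm. It fails to be $\alpha$-efficient only if some alternative is more than $\alpha$ times better for *every* group present. This takes no position on how the interests of different groups should be weighed.

Even so, an algorithm without negative externalities must have $\alpha=\tilde\Omega(T^{1/4})$ in the worst case. Perturbing the contexts by Gaussian noise of size $\rho$ changes this to $\tilde\Omega(\min\{T^{1/4},1/\rho\})$. We match these bounds along the whole tradeoff between waste and externalities. Insisting on Pareto optimality can force externalities of order $\sqrt T$, up to logarithms. Allowing payments removes the dependence on both $T$ and $\rho$.

The source of the conflict is easy to describe. One group may rely on the exploration of a second. When a third group supplies for free what the second wanted to learn, the second stops gaining from this arrangement. If it keeps exploring, it is harmed by the first group. If it stops, the first group is harmed by the third.

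**Additional related work.** The division of exploration costs has been studied through free riding (Jung et al., 2020), Nash bargaining (Baek and Farias, 2021), and min-max regret (Blanchard and Goyal, 2025). Krishnamurthy et al. (2026) prove that a collaboration game among heterogeneous bandit learners has a nonempty core. One of their assumptions is that an agent's regret does not rise when others join. Our results show what this property can cost. The perturbation model is due to Kannan et al. (2018).

In economics, the absence of negative externalities is a form of population monotonicity (Thomson, 1983; Sprumont, 1990), known in cost sharing as cross-monotonicity. Immorlica et al. (2008) bound what cross-monotonic schemes can achieve by using symmetry to find a coalition whose members have been promised too much. Lemma 6 follows that idea in a setting without payments.

**Detailed comparison with prior work.** The impossibility theorem of Raghavan et al. (2018) says that no algorithm always matches the better of two runs of LinUCB, one with the majority and one without. Which run is better depends on a parameter that cannot be identified within the horizon. Our lower bounds use no such benchmark. They compare an arbitrary algorithm with itself on different populations, and with alternatives that have the same information.

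Under perturbations, Raghavan et al. (2018, 2023) show that a batched greedy algorithm is within a factor $\mathrm{polylog}(T)/\rho^2$ of any other. The 2018 paper deduces a corresponding bound on group externalities. We use their reward simulation technique to remove negative externalities exactly, with waste $O(1/\rho)$ at every horizon. We also show that this order is optimal up to logarithms.

Baek and Farias (2021) observe that the two-bridge instance is tuned to the horizon, and that its negative externality disappears as $T\to\infty$. Theorem 3 shows that on other fixed instances the conflict grows polynomially with $T$.

## 2 Preliminaries

There are $k$ groups and $T$ rounds. A latent vector $\theta\in[-1,1]^d$ is drawn from a prior. In each round a user arrives, independently of $\theta$ and of the past. She belongs to group $i$ with probability $p_i>0$.

Her *menu* is a tuple of at most $K$ mean vectors of Euclidean norm at most $2$, drawn from a distribution specific to her group. Each mean vector receives an independent $\mathcal N(0,\rho^2I)$ perturbation, where $0\le\rho\le1/\sqrt d$. The learner sees her group and the perturbed *contexts*, chooses a context $x_t$, and observes the reward $r_t=\theta^\top x_t+\mathcal N(0,1)$. Her regret is the difference between the best available expected reward and $\theta^\top x_t$.

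An *instance* consists of the prior, the arrival and menu distributions, and $\rho$. It is known to the learner, as is $T$.

**Policies and algorithms.** A *coalition* is a nonempty set $S\subseteq[k]$. An *$S$-policy* serves the users of the groups in $S$ and sees all other rounds as blank. Its random seed is drawn at the start.

Let $R_i(\pi)$ be the total regret of group $i$ under $\pi$, in expectation over everything including $\theta$. The *cost* of group $i$ is
$$c_i(\pi)=1+R_i(\pi).$$
The added $1$ keeps negligible regrets from producing large ratios. An *algorithm* specifies an $S$-policy $\pi_S$ for every coalition $S$. Any bandit algorithm in the usual sense does so, by being run on each population.

**Definition.** Let $\alpha,\beta\ge1$.

- An algorithm has *externality at most $\beta$* if $c_i(\pi_{S'})\le\beta\,c_i(\pi_S)$ whenever $i\in S\subseteq S'$. It is *externality-free* if this holds with $\beta=1$.
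- It is *$\alpha$-efficient* if, for every $S$ and every $S$-policy $\pi$, some $i\in S$ has $c_i(\pi_S)\le\alpha\,c_i(\pi)$.
- It is *Pareto-optimal* if, for every $S$, no $S$-policy improves on $\pi_S$ for one member without harming another.

Pareto-optimal algorithms are $1$-efficient. We write
$$\Pi=\min\{T^{1/4},\,1/\rho\}.$$
Constants in $O(\cdot)$ may depend on $k,d,K$ and $\min_ip_i$, but not on the prior or the menu distributions. The notation $\tilde O(x)$ hides powers of $\ln(2x)$.

## 3 Efficiency versus Externalities

### 3.1 Main Results

The first two theorems determine the tradeoff.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every $T$ and $\rho\in[0,1/\sqrt7]$, there is an instance on which every $\alpha$-efficient algorithm with externality at most $\beta$ satisfies*
$$\alpha\beta\ \ge\ c\,\Pi/\ln^5(2\Pi).$$
*The instance has six equally likely groups, $d=7$, $K=2$, and a product prior. For $\rho>0$, one instance works for all $T\ge\rho^{-4}$.*

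**Theorem 2.** *For every instance, horizon and $\beta\ge1$, some algorithm has externality at most $\beta$ and is $\alpha$-efficient with*
$$\alpha\le8+\tilde O(\Pi)/\beta .$$
*If $\rho>0$, then $\tilde O(\Pi)$ can be replaced by $O(1/\rho)$. Moreover, each group's cost is then within a factor $O(\rho^{-2})$ of its cost under any policy for any coalition containing it.*

Without perturbations, the lower bound does not require tuning the instance to the horizon.

**Theorem 3.** *For every $\eta\in(0,1/4)$ there is an instance with $\rho=0$, $K=2$ and finitely many menus such that, for all sufficiently large $T$, every $\alpha$-efficient algorithm with externality at most $\beta$ satisfies $\alpha\beta\ge T^{1/4-\eta}$.*

Next we consider Pareto optimality. With two groups it creates no conflict, since any Pareto improvement on the two stand-alone policies is externality-free. With three groups it can force nearly the externality that LinUCB exhibits.

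**Theorem 4.** *For every sufficiently large $T$ there is an instance with three groups, $\rho=0$, $d=3$, $K=2$ and a product prior, with the following property. Under every Pareto-optimal algorithm, some group has regret at most $1$ in a coalition of two, and regret at least $\sqrt T/(4\ln^{14}T)$ when the third group is added.*

Finally, suppose that groups can compensate one another in units of reward. Let $\mathrm{OPT}(S)=\inf_\pi\sum_{i\in S}R_i(\pi)$, where $\pi$ ranges over $S$-policies. Payments that sum to zero can divide total regret arbitrarily.

**Theorem 5.** *For every instance and horizon there are shares $y_i(S)\ge0$ with $\sum_{i\in S}y_i(S)=\mathrm{OPT}(S)$, such that $y_i(S')\le k^2y_i(S)$ whenever $i\in S\subseteq S'$.*

Theorems 2 and 5 are existence results, and we make no claim about running time. We have not optimized the logarithms, the factor $k^2$, or the number of groups in Theorem 1.

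### 3.2 Key Techniques

Our hard instances hide independent uniform signs in $\theta$ and use three kinds of users.

- A *bettor* has two opposite actions of small expected reward, and should choose according to one of the signs. Her reward reveals little about it.
- An *observer* has a single action, whose reward is informative about a sign.
- A *scout* chooses between the zero vector and a *probe*. The probe is worse, but is informative about a sign.

Arrange six groups in two triangles, $\{1,2,3\}$ and $\{4,5,6\}$. Groups in the same triangle are *mates*, and $i'=i\pm3$ is the *partner* of $i$. Each group will bet on its own sign, observe its mates' signs, and be able to probe its partner's sign. Thus mates help each other for free, while partners help each other at a price.

**Lemma 6 (two triangles).** *Suppose that:*

1. *every pair of mates has a policy with both costs at most $A$;*
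2. *every pair of partners has a policy with both costs at most $B$;*
3. *for every $i$ and every mate $j$ of $i'$, every $\{i,i',j\}$-policy has $c_{i'}\ge C$ or $c_i\ge D$.*

*Then every $\alpha$-efficient algorithm with externality at most $\beta$ satisfies $\alpha\beta\ge\min\{C/A,\,D/B\}$.*

*Proof.* In each pair of mates, efficiency gives some member a cost of at most $\alpha A$. Say that this member *wins* the pair. In each triangle at least two groups win some pair, since otherwise there would be a pair without a winner. Hence some two partners are both winners.

In the coalition of these two partners, one has cost at most $\alpha B$. Call it $i$, and let $\{i',j\}$ be a pair won by $i'$. In the coalition $\{i,i',j\}$, the externality bound gives $c_{i'}\le\alpha\beta A$ and $c_i\le\alpha\beta B$. Now apply (3). ∎

We will verify (1) and (2) for each $\theta$ separately. Theorems 1 and 3 therefore also hold when each group measures its worst-case regret over the support of the prior.

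For Theorem 2, we show that a group on its own can get within a factor $Y=\tilde O(\Pi^2)$ of its ideal cost. The algorithm offers each group just two cost levels: its stand-alone cost, and roughly $\sqrt Y$ times its ideal cost. Since no group is ever promised less than the second level, a new arrival never makes it too expensive for that group to keep helping others.

## 4 Analysis: Lower Bounds from Two Triangles

Both proofs use a standard bound on guessing a sign from weak observations, given in Appendix A.

### 4.1 Proof of Theorem 1

Let $\delta=1/\Pi=\max\{\rho,T^{-1/4}\}$ and $\ell=\ln(1/\delta)$. Since $\alpha\beta\ge1$, we may assume that $\delta$ is below a small absolute constant.

**The instance.** Index the coordinates by $0,\dots,6$. Let $\theta_0=\delta$ and $\theta_i=\delta s_i$, for independent uniform signs $s_1,\dots,s_6$. Group $i$ has four types of users, each arriving with probability $1/24$ per round:

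- a bettor with menu $(\delta\ell\,e_i,\,-\delta\ell\,e_i)$;
- for each of the two mates $j$, an observer with menu $(e_j)$;
- a scout with menu $(0,\,-e_0+\tfrac12e_{i'})$.

Call a round *typical* if every coordinate of every perturbation has absolute value at most $\delta\ell/14$. A round is atypical with probability at most $28e^{-\ell^2/392}\le\delta^{50}$.

In a typical round the contexts identify the user's type, and the perturbations change each expected reward by at most $\delta^2\ell/2$. So a wrong bet has regret in $[\delta^2\ell,3\delta^2\ell]$, a probe has regret in $[\delta/4,2\delta]$, and every other choice has regret zero.

**Conditions (1) and (2).** Let $n=\lceil\ell^2/\delta^2\rceil$. We first describe the policies on rounds $t\le\delta^{-14}$.

Two mates never probe. Each estimates its sign by the sign of the sum of the first $n$ rewards of the relevant observer type. Two partners each probe at their first $n$ opportunities, and estimate the signs in the same way after adding $\delta$ to each probe reward. In both cases, bettors follow the estimate once it is available.

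The total regret of these rounds has second moment at most $\delta^{-28}$, and some round is atypical with probability at most $\delta^{36}$. By Cauchy–Schwarz, this event contributes at most $\delta^4$ to the regret. Outside this event, the policies act as if they knew the user types.

With known types, each observation is Gaussian with mean $\delta s_i$ or $\delta s_i/2$ and variance at most $2$. An estimate is therefore wrong with probability at most $e^{-n\delta^2/16}\le\delta^{50}$, which contributes $o(1)$. In expectation a group places at most $n$ bets before its estimate is ready, and these cost at most $3\delta^2\ell n\le4\ell^3$. A partner also pays at most $2\delta n$ for probes.

Rounds $t>\delta^{-14}$ exist only if $\delta=\rho$. For these, the pair estimates all of $\theta$ from its observers. Let $O_t$ indicate that round $t$ has one of the pair's observers, and let
$$\Sigma=\mathbb E[O_tx_tx_t^\top]\succeq\rho^2I/6.$$
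Given $\theta$, the vectors $O_t\Sigma^{-1}x_tr_t$ are i.i.d. with mean $\theta$ and fourth moments $O(\rho^{-8})$. By Markov's inequality for the fourth moment, their average before round $t$ has a coordinate of the wrong sign with probability $O(\delta^{-12}t^{-2})$. Acting optimally for the estimated signs thus adds regret $\sum_{t>\delta^{-14}}O(\delta^{-12}t^{-2})=o(1)$.

Conditions (1) and (2) follow, with
$$A=5\ell^3,\qquad B=3\ell^2/\delta .$$

**Condition (3).** Fix an $\{i,i',j\}$-policy. Let $T_0=\lfloor(\delta\ell)^{-4}\rfloor\le T$ and $q=(\delta\ell)^{-2}$. Let $N_t$ count the probes of group $i'$ up to round $t$.

If $\Pr[N_{T_0}>q]\ge1/2$, then
$$R_{i'}\ge(\tfrac12-\delta^{46})\,\frac{q\delta}4\ge\frac1{9\delta\ell^2}.$$

Otherwise, fix $t\le T_0$. Let $E_t$ be the event that $N_{t-1}\le q$, the first $t$ rounds are typical, and user $t$ is a bettor of group $i$. Then $\Pr[E_t]\ge1/48-\delta^{46}\ge1/50$.

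The coalition contains no mate of $i$. So in a typical round the coefficient of $s_i$ in the reward has absolute value at most $\delta$ for a probe of $i'$, and at most $2\delta^2\ell$ otherwise. On $E_t$, the squares of these coefficients sum to at most
$$q\delta^2+4\delta^4\ell^2T_0\le5\ell^{-2}.$$
By Lemma 9, with probability at least $1/200$ the event $E_t$ holds and the bet is wrong. Hence $R_i\ge T_0\delta^2\ell/200$.

Condition (3) therefore holds with $C=1/(9\delta\ell^2)$ and $D=1/(201\delta^2\ell^3)$. Lemma 6 gives $\alpha\beta\ge1/(603\,\delta\ell^5)$. ∎

### 4.2 Proof of Theorem 3

We put many scales into the prior, and use several copies of the two triangles so that every horizon is hard for some copy.

**The instance.** Let $J=\lceil1/\eta\rceil$, and let $\varepsilon_h=\exp(-(1+\eta)^h)$ for integers $h\ge1$. Note that $\varepsilon_{h+J}\le\varepsilon_h^2$. There are $6J$ equally likely groups, forming $J$ copies of the two triangles. Assign to each copy one residue class of indices $h$ modulo $J$.

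Independently for each group $i$, draw a uniform sign $s_i$, and draw an index $h_i$ from the class of its copy with probability proportional to $h_i^{-2}$. The vector $\theta$ has a coordinate $\theta_0=1$, and for each group the three coordinates
$$\theta_{i,1}=s_i\varepsilon_{h_i},\qquad\theta_{i,2}=s_i,\qquad\theta_{i,3}=s_i\varepsilon_{h_i}^{1/4}.$$
Group $i$ has four equally likely menus: $(e_{i,1},-e_{i,1})$, then $(e_{j,2})$ for each mate $j$, and $(0,\,-e_0+\tfrac12e_{i',3})$.

**The analysis.** Let $T$ be large and $\ell=\ln T$. Let $h$ be the least index with $\varepsilon_h\le1/(\ell\sqrt T)$, and write $\varepsilon=\varepsilon_h$. Then $\varepsilon\ge(\ell\sqrt T)^{-(1+\eta)}$ and $h=O(\ln\ell)$. We apply Lemma 6 to the copy that owns $h$. Each of its groups has $\Pr[h_i=h]\ge1/\ell$.

Mates learn their signs from $\lceil4\ell\rceil$ observations each, with error probability at most $T^{-2}$. So we may take $A=O(\ell)$.

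Let partners probe $\lceil16\ell/\sqrt\varepsilon\rceil$ times each. If $h_i\le h$, this finds $s_i$ with error probability at most $T^{-2}$. If $h_i>h$, then $\varepsilon_{h_i}\le\varepsilon^2\le1/T$, and all bets of group $i$ together lose at most $2$. Counting the probes and the bets placed while waiting for them, we may take $B=O(\ell/\sqrt\varepsilon)$.

For condition (3), condition on $h_i=h$ and apply Corollary 10 with $\sigma=\varepsilon^{1/4}/2$. This gives $C=\ell^{-3}\varepsilon^{-1/2}$ and $D=\Omega(\varepsilon T/\ell)$. Therefore
$$\alpha\beta=\Omega\big(\min\{\varepsilon^{-1/2}\ell^{-4},\ \varepsilon^{3/2}T\ell^{-2}\}\big)\ge T^{1/4-3\eta/4}/\mathrm{polylog}(T),$$
which exceeds $T^{1/4-\eta}$ for large $T$. ∎

## 5 Analysis: An Externality-Free Algorithm

Let $L_i\ge1$ be the infimum of $c_i(\pi)$ over all $[k]$-policies. A $[k]$-policy can ignore any group's data, so $L_i$ is a lower bound on the cost of $i$ in every coalition. The *blind* policy always takes the first action. We denote its cost by $c_i^{\rm blind}$.

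### 5.1 Simulating the Full Population

**Lemma 7.** *There is $Y=\tilde O(\Pi^2)$ such that each group $i$ has an $\{i\}$-policy of cost*
$$b_i\le\min\{YL_i,\ c_i^{\rm blind}\}.$$
*If $\rho>0$, we may also require $Y=O(\rho^{-2})$.*

*Proof.* We take the best of three policies. The first is the blind policy.

The second is LinUCB. Its regret is $\tilde O(\sqrt T)$ by Abbasi-Yadkori et al. (2011), since all contexts have norm $O(\sqrt{\ln(2T)})$ except with probability $T^{-2}$. As $L_i\ge1$, its cost is $\tilde O(\sqrt T)L_i$.

It remains to construct a policy of cost $O(\rho^{-2})L_i$ when $\rho>0$. Fix a $[k]$-policy $\pi$ with $c_i(\pi)\le2L_i$. We maintain a virtual run of $\pi$, and advance it by one round in each *phase*.

At the start of a phase, draw a virtual user from the known population, and let $x$ be the context that $\pi$ chooses for her. During the phase, serve each real user of group $i$ as $\pi$ would if she were the next user of the virtual run. Collect the chosen contexts as the rows of a matrix $X$, and their rewards in a vector $r$. End the phase once
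$$Z:=X^\top X\succeq(1+\|x\|^2)I.$$
Set $w=XZ^{-1}x$, so that $X^\top w=x$ and $\|w\|\le1$. As in Raghavan et al. (2018), give the virtual user the reward $w^\top r+\mathcal N(0,1-\|w\|^2)$.

Neither $X$ nor the length of the phase depends on the reward noise in that phase. So the virtual reward has conditional law $\mathcal N(\theta^\top x,1)$, and the virtual run has the law of a true run of $\pi$, jointly with $\theta$.

We next bound the length of a phase. The potential $\mathrm{tr}\,(I+Z)^{-1}$ starts at $d$ and stays positive. While $Z\not\succeq I$, the matrix $I+Z$ has a unit eigenvector $u$ with eigenvalue below $2$. By the Sherman–Morrison formula, adding a context $y$ lowers the potential by
$$\frac{\|(I+Z)^{-1}y\|^2}{1+y^\top(I+Z)^{-1}y}\ \ge\ \frac{(u^\top y)^2}{4(1+\|y\|^2)}.$$
Each available context $y$ has $|u^\top y|<\rho/(2K)$ with probability at most $0.4/K$, and has $\mathbb E\|y\|^2\le5$. So with probability at least $1-0.4-0.25>1/3$, all available contexts satisfy $|u^\top y|\ge\rho/(2K)$ and $\|y\|^2\le20K$.

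Whichever action is taken, the expected drop in potential is thus at least $\rho^2/(48K^2(1+20K))$. By optional stopping, reaching $Z\succeq I$ takes at most
$$\tau=48dK^2(1+20K)/\rho^2$$
users in expectation. Repeating this argument, a phase takes at most $(2+\|x\|^2)\tau$ users in expectation.

Condition on $\theta$, the seed of $\pi$, and the virtual history before phase $t$. Let $f_t$ be the conditional expected regret of $\pi$ on a fresh user of group $i$. The users of the phase are i.i.d., and the conditional mean of $\|x\|^2$ is at most $5K$. By Wald's identity, the phase has conditional expected regret at most $(2+5K)\tau f_t$.

At most $T$ phases begin. Extending the stream of users until $T$ phases finish only increases regret. Since $R_i(\pi)=p_i\sum_{t\le T}\mathbb Ef_t$, our policy has regret at most $(2+5K)\tau R_i(\pi)/p_i$. ∎

### 5.2 Running Several Policies at Once

The next lemma combines the policies of overlapping coalitions. It also raises costs to prescribed levels.

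**Lemma 8.** *Let $\pi_1,\dots,\pi_m$ be policies for coalitions $S_1,\dots,S_m$ with union $U$.*

*(a) Some $U$-policy has $R_i\le m\max_{h:\,i\in S_h}R_i(\pi_h)$ for all $i\in U$.*

*(b) Suppose that $2m\max_{h:\,i\in S_h}c_i(\pi_h)\le v_i\le c_i^{\rm blind}/2$ for all $i\in U$. Then some $U$-policy has $c_i=v_i$ for all $i\in U$.*

*Proof.* Fix $n\ge m$, and let $m_i$ be the number of coalitions containing $i$. Keep a separate history for each $\pi_h$.

When a user of group $i\in U$ arrives, choose $h$ uniformly among the $m_i$ coalitions containing $i$, and serve her as $\pi_h$ would. With probability $m_i/n$, *record* this round in the history of $\pi_h$. Otherwise discard it. In every round, each $\pi_h$ whose coalition does not contain the current user records a blank with probability $1/n$.

Whoever arrives, the history of $\pi_h$ advances with probability exactly $1/n$. The times at which it advances are therefore independent of $\theta$, the users, the noise and the seed. So this history has the law of a true run of $\pi_h$.

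Let $f_{h,i}(t)$ be the contribution of round $t$ to $R_i(\pi_h)$. While the history has length $t-1$, policy $\pi_h$ causes group $i$ expected regret $f_{h,i}(t)/m_i$ per real round. The history stays at this length for at most $n$ rounds in expectation. Hence
$$R_i\le\frac n{m_i}\sum_{h:\,i\in S_h}R_i(\pi_h).$$
Taking $n=m$ proves (a).

For (b), take $n=2m$ and toss the recording coin before serving the user. Serve each unrecorded user of group $i$ blindly with probability $w_i$. This changes no history, so $c_i$ is an affine function of $w_i$ alone.

At $w_i=0$ we have $c_i\le v_i$. Each user is unrecorded with probability at least $1/2$, so at $w_i=1$ we have $c_i\ge c_i^{\rm blind}/2\ge v_i$. Some intermediate $w_i$ gives equality. ∎

### 5.3 Proof of Theorem 2

**The case $\beta=1$.** Let $z_i=\sqrt Y L_i$. Call group $i$ *needy* if $b_i>4kz_i$. Call a coalition *good* if all its members are needy and it has a policy with $c_i\le z_i$ for each of them. Let $U(S)$ be the union of the good subsets of $S$.

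The set $U(S)$ is covered by at most $k$ good subsets. By Lemma 8(b), it has a policy that gives each member cost exactly $2kz_i$. The policy $\pi_S$ runs this policy on $U(S)$. It serves every other group separately, at cost $b_i$, using Lemma 7.

The set $U(S)$ grows with $S$, and $2kz_i<b_i$ for needy groups. So the algorithm is externality-free, and every cost is at most $b_i\le YL_i$.

We claim that it is $\alpha_0$-efficient for $\alpha_0=4k\sqrt Y$. Suppose first that $U(S)\neq\emptyset$ or that $S$ contains a group that is not needy. Then some member has cost at most $4kz_i=\alpha_0L_i$, and no policy gives it less than $L_i$.

Otherwise all members of $S$ are needy and $S$ is not good. Then every $S$-policy $\pi$ leaves some member with $c_i(\pi)>z_i\ge b_i/\sqrt Y$. This proves the claim.

**General $\beta$.** Fix $S$, let $v_i=c_i(\pi_S)$, and set
$$\lambda=\sup_\pi\min_{i\in S}\frac{v_i}{c_i(\pi)}\le\alpha_0,\qquad\mu=\min\{\beta,\lambda/4\}.$$
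If $\mu<2$, keep $\pi_S$. In this case $\lambda\le\max\{8,2\alpha_0/\beta\}$.

If $\mu\ge2$, some policy has $c_i\le v_i/(2\mu)$ for all $i\in S$. Since $v_i/\mu\le c_i^{\rm blind}/2$, Lemma 8(b) with $m=1$ gives a policy with costs exactly $v_i/\mu$. Use it in place of $\pi_S$. No alternative improves all of its costs by more than $\lambda/\mu\le\max\{4,\alpha_0/\beta\}$.

The new algorithm is $(8+2\alpha_0/\beta)$-efficient. Each of its costs lies between $1/\beta$ and $1$ times the corresponding cost of an externality-free algorithm, so its externality is at most $\beta$. ∎

### 5.4 Proof of Theorem 5

Let $x_i(S)=\min\{\mathrm{OPT}(Q):i\in Q\subseteq S\}$, which is nonincreasing in $S$. Taking $Q=S$ shows that $\sum_{i\in S}x_i(S)\le k\,\mathrm{OPT}(S)$.

Conversely, apply Lemma 8(a) to nearly optimal policies for the minimizing coalitions, one for each $i\in S$. Summing over the groups gives $\mathrm{OPT}(S)\le k\sum_{i\in S}x_i(S)$.

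So for some $\kappa_S\in[1/k,k]$, the shares $y_i(S)=\kappa_Sx_i(S)$ sum to $\mathrm{OPT}(S)$. For $i\in S\subseteq S'$,
$$y_i(S')\le k\,x_i(S')\le k\,x_i(S)\le k^2y_i(S).\qquad∎$$

## 6 Analysis: Pareto-Optimal Algorithms

We prove Theorem 4. In our instance, group 2 explores in its own interest, and group 1 learns as a by-product. Group 3 makes this exploration unnecessary for group 2.

**The instance.** Let $\ell=\ln T$, and set
$$\varepsilon=\frac1{\ell^2\sqrt T},\qquad\sigma_1^2=\frac{\ell^{12}}{\sqrt T},\qquad\sigma_2^2=\frac{\ell^6}{\sqrt T}.$$
Let $\theta_0=1$, and let $\theta_1,\theta_2$ be independent uniform signs. The three groups are equally likely.

- Group 1 has menu $(\varepsilon e_1,-\varepsilon e_1)$.
- Group 2 has menu $(\varepsilon e_2,-\varepsilon e_2)$ or $(0,\,-e_0+\sigma_1e_1+\sigma_2e_2)$, with equal probability.
- Group 3 has menu $(e_2)$.

For large $T$, a probe has regret in $[1/2,3/2]$.

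In the coalition $\{2,3\}$, group 2 can learn $\theta_2$ from $\lceil4\ell\rceil$ users of group 3 and never probe. This gives $R_2\le1$, and $R_3$ is always zero. So every Pareto-optimal $\{2,3\}$-policy has $R_2\le1$.

In the coalition $\{1,2,3\}$, Corollary 10 applied to $\theta_1$ shows that every policy has
$$R_2\ge\frac{\sqrt T}{4\ell^{14}}\qquad\text{or}\qquad R_1\ge\frac{\sqrt T}{15\ell^2}.$$

It remains to show that every Pareto-optimal $\{1,2\}$-policy has $R_1\le1$. For this it suffices to find a $\{1,2\}$-policy that *exactly* minimizes $R_2$ and has $R_1\le1$.

**Notation.** A minimizer $\pi^*$ of $R_2$ exists by backward induction. Let $N_t$ count its probes up to round $t$. Let $g_t$ be the sign it would bet if user $t$ were a bettor of group 2. Such a user arrives with probability $1/6$, so these bets contribute $(\varepsilon/3)\Pr[g_t\ne\theta_2]$ to $R_2$ in round $t$. Put
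$$n_1=\lceil\ell^{-10}\sqrt T\rceil,\qquad n_2=\lceil\ell^{-8}\sqrt T\rceil,\qquad n_3=\lceil\ell^{-4}\sqrt T\rceil .$$

Draw the probe outcomes in advance: the $h$-th probe has reward $V_h-1$, where $V_h=\sigma_1\theta_1+\sigma_2\theta_2+\mathcal N(0,1)$. The sign $\hat\theta_1$ of $\sum_{h\le n_1}V_h$ differs from $\theta_1$ with probability at most $e^{-n_1(\sigma_1-\sigma_2)^2/2}\le T^{-2}$. Likewise, the sign of $\sum_{h\le n_3}(V_h-\sigma_1\hat\theta_1)$ differs from $\theta_2$ with probability at most $2T^{-2}$.

Consequently, after any history, group 2 can *restart* by taking $n_3$ new probes and then betting on the result. Its remaining regret is then at most $\frac32n_3+2\varepsilon n_3+4\varepsilon/T\le2n_3$.

The two actions of a bettor give the same information, up to negating the reward. We may therefore change a policy's bets without affecting the rest of its run.

**Step 1: $\pi^*$ almost always takes at least $n_2$ probes.** Let $J=\lceil3\ell\rceil$, $W=\lfloor T/J\rfloor$, and $E_j=\{N_{jW}<n_2\}$. Restarting on $E_j$ after round $jW$ cannot improve $\pi^*$. So the regret of group 2 after round $jW$, on the event $E_j$, has expectation at most $2n_3\Pr[E_j]$.

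For $jW<t\le(j+1)W$, the event $\{N_{t-1}<n_2\}$ contains $E_{j+1}$ and is contained in $E_j$. On this event, the squared coefficients of $\theta_2$ in past rewards sum to at most $\sigma_2^2n_2+\varepsilon^2T\le2\ell^{-2}$. Lemma 9 gives
$$\frac{\varepsilon W}3\Big(\frac{\Pr[E_{j+1}]}4-T^{-2}\Big)\le2n_3\Pr[E_j].$$
Since $n_3/(\varepsilon W)=O(1/\ell)$, we get $\Pr[E_{j+1}]\le\frac12\Pr[E_j]+4T^{-2}$. Iterating,
$$\Pr[N_T<n_2]\le2^{-J}+8T^{-2}\le9T^{-2}.$$

**Step 2: the first $n_1$ probes come early.** Let $A_t=\{N_{t-1}<n_1\}$. We compare $\pi^*$ with a policy $\pi'$ that probes at the first $n_2$ opportunities. Let $\tau$ be the round of the last of these opportunities. Extending the arrivals beyond $T$ if needed, $\mathbb E\tau=6n_2$.

The policy $\pi'$ runs $\pi^*$ internally on the same users. It answers the first $n_2$ probes of $\pi^*$ from its stored outcomes, and carries out any later probes. It supplies standard Gaussian noise as the reward of the zero action.

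It copies the bets of $\pi^*$, with one exception. If $t>\tau$ and $A_t$ holds for the internal run, then a bettor of group 2 takes the sign of $\sum_{n_1<h\le n_2}(V_h-\sigma_1\hat\theta_1)$. Let $g'_t$ be the resulting bet.

Let $g^\circ$ be the sign of the same sum with $\theta_1$ in place of $\hat\theta_1$. Given $\theta$, it is independent of $A_t$, because $A_t$ does not depend on the outcomes $V_h$ with $h>n_1$. Since $\sigma_2\sqrt{n_2-n_1}=(1+o(1))/\ell$, its error probability is at most $\frac12-\frac1{4\ell}$ for every $\theta$. Hence
$$\Pr[A_t,\ g'_t\ne\theta_2]\le\Big(\frac12-\frac1{4\ell}\Big)\Pr[A_t]+T^{-2}+\Pr[\tau\ge t].$$
On $A_t$, the squared coefficients of $\theta_2$ seen by $\pi^*$ sum to at most $\sigma_2^2n_1+\varepsilon^2T\le3\ell^{-4}$. By Lemma 9,
$$\Pr[A_t,\ g_t\ne\theta_2]\ge\Big(\frac12-\frac1{8\ell}\Big)\Pr[A_t]-T^{-2}.$$

The two policies bet alike outside $A_t$, and $\pi'$ takes at most $\max\{N_T,n_2\}$ probes. By the optimality of $\pi^*$ and Step 1,
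$$0\le R_2(\pi')-R_2(\pi^*)\le\frac{14n_2}{T^2}+\frac\varepsilon3\Big(\frac2T+6n_2-\frac1{8\ell}\sum_{t\le T}\Pr[A_t]\Big).$$
As $\varepsilon n_2=O(\ell^{-10})$, it follows that $\varepsilon\sum_t\Pr[A_t]=O(\ell^{-9})$.

**Step 3: group 1 learns for free.** Modify $\pi^*$ so that group 1 bets $\hat\theta_1$ once $n_1$ probes have been taken. This leaves $R_2$ at its minimum, and
$$R_1\le2\varepsilon\sum_{t\le T}\big(\Pr[A_t]+T^{-2}\big)\le1 .$$
This completes the proof of Theorem 4. ∎

## A Auxiliary Lemmas

Suppose that $\theta=u+sw$, where $s$ is a uniform sign independent of $(u,w)$. Fix a policy. Let $a_t=w^\top x_t$ be the coefficient of $s$ in the reward of round $t$, with $a_t=0$ in blank rounds, and let $I_t=\sum_{\tau<t}a_\tau^2$. Let $\mathcal G_t$ be generated by $(u,w)$, the seed, the users up to round $t$, and the rewards observed before round $t$.

**Lemma 9.** *Let $\ell\ge1$ and $v>0$. Let $E\in\mathcal G_t$ be an event on which $I_t\le v$, and let $g$ be a $\mathcal G_t$-measurable sign. Then*
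$$\Pr[E,\ g\ne s]\ge\big(\tfrac12-2\sqrt{v\ell}\big)\Pr[E]-e^{-2\ell}.$$

*Proof.* We may assume $v\ell\le1/16$, since otherwise the bound is negative. The log-odds of $s=1$ given $\mathcal G_t$ are
$$\Lambda=2\sum_{\tau<t}a_\tau(r_\tau-u^\top x_\tau)=2sI_t+2M_t,$$
where $M_t=\sum_{\tau<t}a_\tau\xi_\tau$ and $\xi_\tau$ is the reward noise.

For every real $\lambda$, the process $\exp(\lambda M_t-\lambda^2I_t/2)$ is a martingale of mean $1$. Markov's inequality with $\lambda=\pm2\sqrt{\ell/v}$ gives
$$\Pr\big[|M_t|>2\sqrt{v\ell},\ I_t\le v\big]\le2e^{-2\ell}.$$
So the event $E\cap\{|\Lambda|\le6\sqrt{v\ell}\}$, which belongs to $\mathcal G_t$, has probability at least $\Pr[E]-2e^{-2\ell}$. On this event each value of $s$ has conditional probability at least $\frac12-|\Lambda|/4\ge\frac12-2\sqrt{v\ell}$. ∎

**Corollary 10.** *Let $\rho=0$, let $T$ be sufficiently large, and put $\ell=\ln T$. Suppose that within a coalition, $s$ affects only the following rewards:*

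- *bets of group $i$, which arrive with probability $p$ and have expected rewards $\pm\varepsilon s$, where $\varepsilon^2T\le\ell^{-2}$;*
- *probes of group $j$, each of which has $|a_t|\le\sigma$ and regret at least $1/2$.*

*Then every policy has $R_j\ge1/(4\sigma^2\ell^2)$ or $R_i\ge p\varepsilon T/5$.*

*Proof.* Let $q=(\sigma\ell)^{-2}$. If group $j$ takes more than $q$ probes with probability at least $1/2$, then $R_j\ge q/4$.

Otherwise, for each $t$, the event that at most $q$ probes precede round $t$ has probability at least $1/2$. On this event $I_t\le2\ell^{-2}$. By Lemma 9, the bet that the policy would place in round $t$ is wrong with probability at least $1/10$. A bettor arrives independently with probability $p$, and a wrong bet has regret $2\varepsilon$. Summing over $t$ gives $R_i\ge p\varepsilon T/5$. ∎
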